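\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amssymb,amsmath,amsfonts}

\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large On the optimal dividend problem for several companies under a common ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\large\bf Abstract}
\medskip
We study $N$ companies whose surplus processes are independent copies of a spectrally positive L\'evy process with positive mean. No capital passes between them, each is ruined separately, and their dividend rates add up to at most $\alpha$. The aim is to maximize the expected total dividends discounted at rate $q$. Let $R$ be the adjustment coefficient. For every $N$ and every L\'evy measure, we prove that splitting capital between companies never lowers the value if $\alpha R\ge q$, whereas a single company is strictly best if $\alpha R<q$. For Brownian motions with drift $\mu>0$ and every $N\ge2$, we prove that it is optimal to take dividends only from the richest company if and only if $\alpha R\ge q$. If in addition $\alpha<\mu+q/R$, the richest company follows a threshold strategy whose level depends continuously on the other surpluses. For two Brownian companies and $\alpha R<q$, the poorer company pays everything.

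\medskip
\noindent{\bf Keywords}: Optimal dividend strategy, Dual model, Common dividend ceiling, Spectrally positive L\'evy process, Threshold strategy, Multidimensional stochastic control.

\section{\normalsize INTRODUCTION}

For one company, the dividend problem with a bounded payment rate is well understood. A restriction on dividends may, however, apply to a whole group, while each member keeps its own capital and can fail on its own. Which member should then pay? Drawing on the richest keeps many businesses alive. Drawing on the poorest recovers capital that may soon be lost and protects the member with the best prospects. This paper shows that either consideration can prevail, and locates the boundary between them.

Jeanblanc-Picqu\'e and Shiryaev (1995) and Asmussen and Taksar (1997) proved that a threshold strategy is optimal for one Brownian company. In the dual model of Avanzi, Gerber and Shiu (2007), threshold strategies were analyzed by Ng (2009). For general spectrally positive L\'evy processes, Bayraktar, Kyprianou and Yamazaki (2013) solved the problem with unrestricted rates, and Yin, Wen and Zhao (2014) solved it under a ceiling $\alpha$. The last paper is our starting point. Its optimal threshold is positive exactly when $\Phi_1(q)\alpha/q>1$, which is equivalent to $\alpha R>q$ (see Section 2). We show that this condition on one company governs groups of every size.

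Work on several companies has mostly concerned two of them. Gerber and Shiu (2006) studied a merger in which both cash flows are retained. Albrecher, Azcue and Muler (2017) considered two insurers who cover each other's deficits. Gu, Steffensen and Zheng (2018) and Boonen, Dela Vega and Zou (2025) treated two diffusion lines between which capital can be transferred. The allocation of a bounded total drift among absorbed Brownian motions has been studied for subsidies and survival criteria. McKean and Shepp (2006) showed that supporting the poorer of two companies maximizes the probability that both survive, and Grandits and Klein (2021) allowed correlation. Tang and Tsai (2018) proved Aldous's conjecture that the same rule asymptotically maximizes the number of survivors as $N\to\infty$. We know of no earlier exact priority rule for dividends from an arbitrary number of separately ruined companies under a common ceiling.

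Our first result holds for all spectrally positive L\'evy processes with positive mean. If $\alpha R\ge q$, closing one company and giving its capital to another never raises the value, whatever the state of the remaining companies. If $\alpha R<q$, it is strictly better to hold all the capital in one company. Our second result concerns Brownian companies with drift $\mu>0$. For every $N\ge2$, taking dividends only from the richest is optimal if and only if $\alpha R\ge q$. If also $\alpha<\mu+q/R$, payments are triggered by a continuous threshold. The last condition covers every ceiling under which a single company can escape ruin. The priority rule is not proved here for processes with jumps.

The difficulty lies in ruin. An average of two strategies has different ruin times from either of them, so the usual convexity argument for equalizing surpluses is not available. We use instead two inequalities that support each other: splitting capital does no harm, and neither does running one business ahead of the clock. They are proved together by value iteration. The step from splitting to the priority rule is a classical reflection argument with the maximum principle. The two regimes recall the longest-first and shortest-first rules of stochastic scheduling (Weiss and Pinedo, 1980).

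Section 2 sets up the problem. Section 3 approximates it by periodic strategies and proves the results for L\'evy processes. Section 4 treats the optimal strategy for Brownian companies and ends with the questions that remain open.

\section{\normalsize The model and the optimization problem}

Let $X$ be a spectrally positive L\'evy process with non-monotone paths, $X_0=0$ and $0<EX_1\le\infty$. Brownian motion with positive drift is included. Let $\Psi(\theta)=\log Ee^{-\theta X_1}$ for $\theta\ge0$, and let $\Phi(q)$ be the largest root of $\Psi(\theta)=q$. The adjustment coefficient is $R=\Phi(0)>0$. For $y\ge0$ put $\tau(y)=\inf\{t\ge0:y+X_t\le0\}$. Then $X_{\tau(y)}=-y$ on $\{\tau(y)<\infty\}$, and for $q>0$
\begin{equation}\label{passage}
Ee^{-q\tau(y)}=e^{-\Phi(q)y},\qquad P(\tau(y)<\infty)=e^{-Ry};
\end{equation}
see Bertoin (1996, Theorem VII.1).

Fix a discount rate $q>0$ and a ceiling $\alpha>0$, and write $\beta=q/\alpha$. Let $\Phi_1=\Phi_1(q)$ be the positive root of $\Psi(\theta)+\alpha\theta=q$. The convex function $\Psi(\theta)+\alpha\theta-q$ has the sign of $\theta-\Phi_1$. Evaluating it at $\beta$ and at $R$ gives
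\begin{equation}\label{order}
\beta<\Phi_1<R\ \text{ if }\alpha R>q,\qquad R<\Phi_1<\beta\ \text{ if }\alpha R<q.
\end{equation}
The three numbers coincide if $\alpha R=q$.

Let $X^1,\dots,X^N$ be independent copies of $X$, and let $({\cal F}_t)$ be their augmented filtration. An admissible strategy is a progressively measurable process $\pi=(l^1,\dots,l^N)$ with
$$l^i_t\ge0,\qquad l^1_t+\dots+l^N_t\le\alpha .$$
Given initial surpluses $x\in\mathbb R_+^N=[0,\infty)^N$, the ruin time and the surplus of company $i$ are
$$\tau_i=\inf\Big\{t\ge0:x_i+X^i_t-\int_0^tl^i_s\,ds\le0\Big\},\qquad
U^i_t=x_i+X^i_{t\wedge\tau_i}-\int_0^{t\wedge\tau_i}l^i_s\,ds .$$
A ruined company stays at $0$, and the others go on. We write $T=\max_i\tau_i$ for the last ruin time and $l_t=\sum_il^i_t{\bf 1}_{\{t<\tau_i\}}$ for the total rate actually paid. The problem is to maximize
\begin{equation}\label{problem}
V_\pi(x)=E\int_0^Te^{-qt}l_t\,dt .
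\end{equation}
Put $V(x)=\sup_\pi V_\pi(x)$. Throughout, $|x|=x_1+\dots+x_N$, and $e_i$ is the $i$th unit vector.

Denote by $v$ the value function for $N=1$. We recall its form from Yin, Wen and Zhao (2014, Theorem 4.1 and its proof). The function $v$ is concave and continuously differentiable on $(0,\infty)$. If $\alpha R\le q$, the optimal threshold is $b^*=0$ and
\begin{equation}\label{vlow}
v(y)=\frac{\alpha}{q}\big(1-e^{-\Phi_1y}\big).
\end{equation}
If $\alpha R>q$, then $b^*>0$ and $v'>1$ on $(0,b^*)$. Whenever $\alpha R\ge q$,
\begin{equation}\label{vhigh}
v(y)=\frac{\alpha}{q}-\frac1{\Phi_1}e^{-\Phi_1(y-b^*)},\qquad y\ge b^*.
\end{equation}

\begin{lemma}\label{basic}
The function $V$ is symmetric, nondecreasing in each variable and Lipschitz continuous. Moreover $0\le V\le\alpha/q$, $V(x)\to\alpha/q$ as $|x|\to\infty$, and
\begin{equation}\label{subadd}
V(y,z)\le V(y,0)+V(0,z),\qquad y\ge0,\ z\in\mathbb R_+^{N-1}.
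\end{equation}
\end{lemma}
\noindent{\bf Proof}. Symmetry and the bounds are clear. Use the same $\pi$ from $x$ and from $x+\varepsilon e_i$. Only $\tau_i$ changes. It increases by at most the time that $X^i$ needs, after $\tau_i$, to fall by $\varepsilon$. By (\ref{passage}) and the strong Markov property,
$$0\le V_\pi(x+\varepsilon e_i)-V_\pi(x)\le\frac\alpha q\big(1-e^{-\Phi(q)\varepsilon}\big).$$
The strategy $l^i\equiv\alpha$ earns $(\alpha/q)(1-e^{-\Phi_1x_i})$, which gives the limit at infinity. Finally, $V_\pi(y,z)=V_\pi(y,0)+V_\pi(0,z)$ for every $\pi$. \hfill$\Box$

\section{\normalsize Periodic dividend strategies and splitting of capital}

In this section $X$ is any process satisfying the assumptions of Section 2. Put $Y^y_t=y+X_{t\wedge\tau(y)}$ and $P_tg(y)=Eg(Y^y_t)$. For functions on $\mathbb R_+^N$, let $P^i_t$ denote $P_t$ acting on the $i$th variable, and let ${\bf P}_t=P^1_t\cdots P^N_t$. These operators commute.

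They also preserve bounded continuous functions. Indeed, $\tau(\cdot)$ is monotone, so by (\ref{passage}) it is almost surely continuous at any given $y$. The same then holds for $Y^y_t=(y+X_t){\bf 1}_{\{\tau(y)>t\}}$, because $y+X_t=0$ on $\{\tau(y)=t\}$.

Fix $h>0$. Under a periodic strategy, dividends are paid only at the times $nh$, $n\ge0$. If the surplus vector at time $nh$ is $x$, the payment is an ${\cal F}_{nh}$-measurable vector $d_n$ in
$$\Gamma(x)=\{d:\ 0\le d_i\le x_i\text{ for all }i,\ |d|\le\alpha h\}.$$
We value such a strategy by $E\sum_ne^{-qnh}u(|d_n|)$, where
$$u(s)=\frac{1-e^{-\beta s}}{\beta}$$
is the present value of an amount $s$ paid out at rate $\alpha$. This choice of $u$ makes the critical ceiling independent of $h$. The operator
\begin{equation}\label{bellman}
{\cal T}_hf(x)=\max_{d\in\Gamma(x)}\big\{u(|d|)+e^{-qh}{\bf P}_hf(x-d)\big\}
\end{equation}
is a contraction on the bounded continuous functions on $\mathbb R_+^N$. By discounted dynamic programming, its fixed point $V_h$ is the optimal value over periodic strategies. Since $u(\alpha h)=(1-e^{-qh})/\beta$, we have $0\le V_h\le\alpha/q$.

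\begin{lemma}\label{approx}
For all $x$, $|V_h(x)-V(x)|\le(N+2)\alpha h$.
\end{lemma}
\noindent{\bf Proof}. Note that $e^{-qh}s\le u(s)\le s$ for $0\le s\le\alpha h$. Given a periodic strategy, spread each payment $d_n$ evenly over $[nh,(n+1)h)$. This is an admissible strategy, and no company is ruined earlier than before. Each company therefore completes all its payments, except possibly the one for the period in which the periodic strategy ruins it. Hence $V\ge e^{-qh}V_h-N\alpha h$.

Conversely, given an admissible $\pi$, let company $i$ pay nothing at time $0$ and pay
$${\bf 1}_{\{\tau_i>(n+1)h\}}\int_{nh}^{(n+1)h}l^i_t\,dt$$
at time $(n+1)h$. Its surplus is then at least $U^i$ before $\tau_i$, so this periodic strategy is feasible. Each company omits the dividends of at most one period. Hence $V_h\ge e^{-2qh}V-N\alpha h$. Both values are at most $\alpha/q$, and the estimate follows. \hfill$\Box$

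\medskip
A zero coordinate plays no role in (\ref{bellman}). By Lemma \ref{approx}, setting some coordinates of $V$ to zero therefore gives the value function of the smaller group. In particular $V(ye_i)=v(y)$.

Call a bounded continuous function $g$ on $[0,\infty)$ {\it subharmonic} if $P_tg\ge g$ for all $t\ge0$. Then $g(Y^y_t)$ is a bounded submartingale, and $P_tg$ is nondecreasing in $t$. The next lemma shows that this property can be checked locally.

\begin{lemma}\label{local}
Let $g$ be continuous on $[0,\infty)$ with a finite limit at infinity. Suppose that for each $y>0$ there is $\varepsilon\in(0,y]$ such that $Eg(y+X_\rho)\ge g(y)$ for all bounded stopping times $\rho\le\tau(\varepsilon)$. Then $g$ is subharmonic.
\end{lemma}
\noindent{\bf Proof}. For $\lambda>0$ put $g_\lambda=\int_0^\infty\lambda e^{-\lambda t}P_tg\,dt$. By Dynkin's formula for the resolvent,
\begin{equation}\label{dynkin}
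g_\lambda(Y^y_t)+\lambda\int_0^t(g-g_\lambda)(Y^y_s)\,ds
\end{equation}
is a martingale. The continuous function $g-g_\lambda$ vanishes at $0$ and at infinity. Suppose it has a positive maximum $m$, attained at $y>0$. Choose $\delta\in(0,\varepsilon]$ such that $g>g_\lambda$ on $(y-\delta,y+\delta)$. Let $\rho$ be the minimum of $1$ and the exit time of $Y^y$ from this interval. Then $0<\rho\le\tau(\varepsilon)$, and (\ref{dynkin}) gives $Eg_\lambda(Y^y_\rho)<g_\lambda(y)$. Thus
$$m\ge E(g-g_\lambda)(Y^y_\rho)>g(y)-g_\lambda(y)=m,$$
which is impossible. So $g\le g_\lambda$, and (\ref{dynkin}) shows that $g_\lambda$ is subharmonic. As $\lambda\to\infty$, $g_\lambda\to g$ pointwise and boundedly. \hfill$\Box$

\begin{lemma}\label{two}
Let $g$ be subharmonic, and let $\widetilde Y$ be an independent copy of $Y$. Then
$$Eg(Y^y_t+\widetilde Y^z_t)\ge P_tg(y+z),\qquad y,z,t\ge0 .$$
\end{lemma}
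\noindent{\bf Proof}. As $X$ has no negative jumps, $Y^{y+z}$ is exactly at $z$ at time $\tau(y)$. Therefore
\begin{equation}\label{decomp}
P_tg(y+z)=E\big[g(Y^y_t+z);\,\tau(y)>t\big]+E\big[P_{t-\tau(y)}g(z);\,\tau(y)\le t\big].
\end{equation}
For $a\ge0$, the variable $a+\widetilde Y^z_t$ has the law of $Y^{a+z}_{t\wedge\tau(z)}$. Optional stopping gives $Eg(a+\widetilde Y^z_t)\ge g(a+z)$.

Now take the conditional expectation of $g(Y^y_t+\widetilde Y^z_t)$ given $Y^y$. On $\{\tau(y)>t\}$ it is at least $g(Y^y_t+z)$. On $\{\tau(y)\le t\}$ it equals $P_tg(z)\ge P_{t-\tau(y)}g(z)$. Comparison with (\ref{decomp}) proves the lemma. \hfill$\Box$

\medskip
For $i\ne j$ let
$$M_{ij}x=x+x_i(e_j-e_i).$$
This is the state obtained by closing company $i$ and giving its capital to company $j$. Passing from $M_{ij}x$ to $x$ splits the capital of one company between two.

\begin{theorem}\label{split}
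Suppose that $\alpha R\ge q$. Then, for every $N$, the function $V$ is subharmonic in each variable, and
\begin{equation}\label{splitting}
V(x)\ge V(M_{ij}x),\qquad x\in\mathbb R_+^N,\ i\ne j .
\end{equation}
Moreover, for $t\ge0$,
\begin{gather}
\frac\alpha q-V(x+te_i)\ge e^{-Rt}\Big(\frac\alpha q-V(x)\Big),\label{ratio}\\
v(|x|)\le V(x)\le\frac\alpha q\big(1-e^{-R|x|}\big).\label{sandwich}
\end{gather}
\end{theorem}
\noindent{\bf Proof}. Put $f_0(x)=u(|x|)$. Let ${\cal K}$ be the set of continuous functions $f$ on $\mathbb R_+^N$ such that
\begin{itemize}
\item[(a)] $f(0)=0$ and $f_0\le f\le\alpha/q$;
\item[(b)] $f(x)\ge f(M_{ij}x)$ for all $x$ and all $i\ne j$;
\item[(c)] $f$ is subharmonic in each variable.
\end{itemize}
The assumption $\alpha R\ge q$ means that $\Psi(\beta)\le0$. Thus $e^{-\beta X_t}$ is a supermartingale, and $f_0\in{\cal K}$. The set ${\cal K}$ is closed under uniform limits. We show that ${\cal T}_h$ maps it into itself.

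Let $f\in{\cal K}$ and $w=e^{-qh}{\bf P}_hf$. By (a) and (c), $w(0)=0$ and $e^{-qh}f_0\le w\le e^{-qh}\alpha/q$. Since the operators commute, $w$ satisfies (c). It also satisfies (b). To see this for $(i,j)=(1,2)$, use (b) for $f$ and then Lemma \ref{two}:
$$P^1_hP^2_hf(x_1,x_2,z)\ge Ef\big(0,Y^{x_1}_h+\widetilde Y^{x_2}_h,z\big)\ge P^1_hP^2_hf(0,x_1+x_2,z).$$
Then apply $P^3_h\cdots P^N_h$ to the variable $z$. We now check the three properties for
$$F(x)={\cal T}_hf(x)=\max_{d\in\Gamma(x)}\{u(|d|)+w(x-d)\}.$$

{\it Property} (a). Clearly $F(0)=0$ and $F\le u(\alpha h)+e^{-qh}\alpha/q=\alpha/q$. If $|x|\le\alpha h$, the choice $d=x$ gives $F(x)\ge u(|x|)$. Otherwise any $d\in\Gamma(x)$ with $|d|=\alpha h$ gives
$$F(x)\ge u(\alpha h)+e^{-qh}u(|x|-\alpha h)=u(|x|).$$

{\it Property} (b). Let $d\in\Gamma(M_{ij}x)$, so that $d_i=0$ and $d_j\le x_i+x_j$. Dividing $d_j$ between companies $i$ and $j$, we find $d'\in\Gamma(x)$ with $M_{ij}d'=d$. Then $|d'|=|d|$ and $w(x-d')\ge w(M_{ij}x-d)$. Hence $F(x)\ge F(M_{ij}x)$.

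{\it Property} (c). By (a), $F$ tends to $\alpha/q$ at infinity. We verify the hypothesis of Lemma \ref{local} in the $i$th variable at a point $x$ with $x_i>0$. Let $d$ be a maximizer for $F(x)$, and let $r=x-d$ be the retained surplus. There are three cases.

Suppose first that $r_i>0$. If $\rho\le\tau(r_i)$ is a bounded stopping time, then $d\in\Gamma(x+X_\rho e_i)$. Property (c) for $w$ gives
$$EF(x+X_\rho e_i)\ge u(|d|)+Ew(r+X_\rho e_i)\ge u(|d|)+w(r)=F(x).$$

Suppose next that $r_i=0$ and $r_j>0$ for some $j$. Then $d_i=x_i>0$. Put $\delta=\min(d_i,r_j)$ and $d'=d-\delta e_i+\delta e_j$. We have $d'\in\Gamma(x)$, $|d'|=|d|$ and $M_{ij}(x-d')=r$. By (b) for $w$, $d'$ is also a maximizer. It leaves company $i$ with $\delta>0$, so the first case applies.

Finally suppose that $r=0$. Then $F(x)=f_0(x)$. For a bounded stopping time $\rho\le\tau(x_i)$,
$$EF(x+X_\rho e_i)\ge Ef_0(x+X_\rho e_i)\ge f_0(x)=F(x).$$

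This proves that $F\in{\cal K}$. Consequently $V_h=\lim_n{\cal T}_h^nf_0\in{\cal K}$, and $V\in{\cal K}$ by Lemma \ref{approx}. We have obtained subharmonicity and (\ref{splitting}).

When the $i$th variable follows $Y^{x_i+t}$ and the others are fixed, $\alpha/q-V$ is a nonnegative supermartingale. Stopping it at $\tau(t)$ and using (\ref{passage}) gives (\ref{ratio}). Applying (\ref{ratio}) to one coordinate after another, starting from the origin, gives the upper bound in (\ref{sandwich}). Repeated use of (\ref{splitting}) gives the lower bound. \hfill$\Box$

\medskip
Below the critical ceiling the comparison with a single company is reversed.

\begin{theorem}\label{merge}
Suppose that $\alpha R\le q$. Then $V(x)\le v(|x|)$ for every $N$ and $x$. The inequality is strict if $\alpha R<q$ and at least two coordinates of $x$ are positive.
\end{theorem}
\noindent{\bf Proof}. By (\ref{order}) and (\ref{vlow}), $v'\le1$ and $\Psi(\Phi_1)=q-\alpha\Phi_1\ge0$. Fix $\pi$, let $S_t=|U_t|$, and let $n_t$ be the number of solvent companies. By It\^o's formula and independence,
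$$e^{-\Phi_1S_t}-\int_0^te^{-\Phi_1S_s}\big(n_s\Psi(\Phi_1)+\Phi_1l_s\big)\,ds$$
is a martingale. Applying this to $e^{-qt}v(S_t)$ up to time $T$, we obtain
\begin{equation}\label{gap}
v(|x|)-V_\pi(x)=E\int_0^Te^{-qt}\Big[(\alpha-l_t)\big(1-v'(S_t)\big)+(n_t-1)\frac{\Psi(\Phi_1)}{\beta}e^{-\Phi_1S_t}\Big]dt .
\end{equation}
Both terms in the integrand are nonnegative.

Now let $\alpha R<q$, so that $\Psi(\Phi_1)>0$, and let $x_1,x_2>0$. Let $\rho>0$ be the first time at which $x_1+X^1_t-\alpha t$ or $x_2+X^2_t-\alpha t$ reaches $0$. Let $S^0$ be the total surplus when no dividends are paid. For every $\pi$ we have $S\le S^0$, and $n_t\ge2$ for $t<\rho$. Hence (\ref{gap}) is at least
$$\frac{\Psi(\Phi_1)}{\beta}\,E\int_0^\rho e^{-qt-\Phi_1S^0_t}\,dt,$$
which is positive and does not depend on $\pi$. \hfill$\Box$

\begin{remark}\rm
If $\alpha R=q$, then $V(x)=(\alpha/q)(1-e^{-R|x|})$ for every $N$. By (\ref{gap}), every strategy that pays at total rate $\alpha$ until the last ruin is optimal, whichever companies provide the money.
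\end{remark}

\section{\normalsize Optimal dividend strategy}

Except in the closing remarks, we now assume that
$$X_t=\mu t+\sigma B_t,\qquad\mu>0,\ \sigma>0,$$
where $B$ is a standard Brownian motion. Then $R=2\mu/\sigma^2$. Write ${\cal A}_i=\frac12\sigma^2\partial_i^2+\mu\partial_i$ and $I(x)=\{i:x_i>0\}$. A {\it face} is a set $\{x\in\mathbb R_+^N:I(x)=I\}$ with $I\ne\emptyset$, regarded as an open subset of $\mathbb R^I$. Derivatives at $x$ are taken within the face that contains $x$.

\begin{lemma}[Verification lemma]\label{verif}
The function $V$ is twice continuously differentiable on each face. With $p(x)=\min_{i\in I(x)}\partial_iV(x)$, it satisfies
\begin{equation}\label{hjb}
\sum_{i\in I(x)}{\cal A}_iV(x)-qV(x)+\alpha\big(1-p(x)\big)^+=0,\qquad x\ne0 .
\end{equation}
For every admissible $\pi$, with $p_t=p(U_t)$,
\begin{multline}\label{regret}
V(x)-V_\pi(x)=E\int_0^Te^{-qt}\big[\alpha(1-p_t)^+-l_t(1-p_t)\big]dt\\
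+E\int_0^Te^{-qt}\sum_{i\in I(U_t)}l^i_t\big(\partial_iV(U_t)-p_t\big)\,dt,
\end{multline}
and both integrands are nonnegative. If $i(x)\in I(x)$ is a Borel choice of an index attaining $p(x)$, then
\begin{equation}\label{feedback}
l^j_t=\alpha\,{\bf 1}_{\{t<T,\ j=i(U_t),\ p(U_t)<1\}}
\end{equation}
defines an optimal strategy.
\end{lemma}
\noindent{\bf Proof}. Each face corresponds to a smaller group, so it is enough to prove regularity and (\ref{hjb}) on $(0,\infty)^N$. Put $H(\xi)=\alpha(1-\min_i\xi_i)^+$. On compact subsets of $(0,\infty)^N$, ruin within time $h$ has probability $o(h)$. Thus, for bounded smooth $\varphi$ with bounded derivatives,
$$h^{-1}({\cal T}_h\varphi-\varphi)\longrightarrow\sum_i{\cal A}_i\varphi-q\varphi+H(\nabla\varphi)$$
locally uniformly. The operators ${\cal T}_h$ are monotone, and their fixed points converge uniformly to $V$. By the stability argument of Barles and Souganidis (1991), $V$ is a viscosity solution of (\ref{hjb}).

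Since $V$ is bounded and Lipschitz, it follows that $-C\le\Delta V\le C$ for a constant $C$, in the viscosity sense and hence in the sense of distributions. So $\nabla V$ is locally H\"older continuous. Equation (\ref{hjb}) is then a Poisson equation with a locally H\"older right-hand side, and $V\in C^2$. For these facts on the Poisson equation see Gilbarg and Trudinger (2001, Chapters 4 and 9).

Between successive ruin times, $U$ stays in one face. Apply It\^o's formula to $e^{-qt}V(U_t)$ on each of these intervals, first stopping $U$ when it leaves a compact subset of the face. The localization can be removed because $V$ is continuous on $\mathbb R_+^N$, and $V$, $\nabla V$ and $\sum_i{\cal A}_iV$ are bounded. Using (\ref{hjb}) and $V(0)=0$, we get (\ref{regret}).

A stochastic differential equation with bounded Borel drift and constant nondegenerate diffusion matrix has a unique strong solution (Veretennikov, 1981). Applying this on at most $N$ successive faces shows that (\ref{feedback}) defines an admissible strategy. For this strategy both integrands in (\ref{regret}) vanish. \hfill$\Box$

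\medskip
The next lemma says that extra capital is worth no more to a member of the group than to a company standing alone.

\begin{lemma}\label{marginal}
For every $\alpha$, $x$ and $i\in I(x)$, we have $\partial_iV(x)\le v'(x_i)$.
\end{lemma}
\noindent{\bf Proof}. Take $i=1$. It suffices to show that
$$D(x,t)=V(x+te_1)-V(x)-v(x_1+t)+v(x_1)\le0,\qquad x\in\mathbb R_+^N,\ t\ge0 .$$
This holds for $t=0$, and for $x_1=0$ by (\ref{subadd}). By monotonicity, $D(x,t)$ is at most $\alpha/q-V(x)$ and at most $\alpha/q-v(t)$. So if $D$ is positive somewhere, it has a positive maximum at a point with $x_1>0$ and $t>0$.

The points $x$ and $x'=x+te_1$ then lie in the same face, and the first-order conditions read
$$\partial_1V(x')=v'(x_1+t),\quad\partial_1V(x)=v'(x_1),\quad\partial_jV(x')=\partial_jV(x)\ \ (j\in I(x),\ j\ne1).$$
Put $k=\alpha(1-v'(x_1))^+$ and $k'=\alpha(1-v'(x_1+t))^+$. Concavity of $v$ gives $k'\ge k$. Let $m$ be the maximum of $\alpha(1-\partial_jV(x))^+$ over $j\in I(x)\setminus\{1\}$, with $m=0$ if there is no such $j$. Combining the equations (\ref{hjb}) for the four terms of $D$ gives
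$$qD=\sum_{j\in I(x)}{\cal A}_jD+\max(k',m)-\max(k,m)-(k'-k)\le0$$
at the maximum point. This is a contradiction. \hfill$\Box$

\medskip
Let $i^*(x)$ be the smallest index of a largest coordinate of $x$. Let $\pi^*$ be the strategy under which company $i^*(U_t)$ pays at rate $\alpha$ when its marginal value $\partial_{i^*}V(U_t)$ is below $1$, and no other dividends are paid. Statements about the rates of an arbitrary strategy are understood to hold for almost every $(t,\omega)$ with $t<T$.

\begin{theorem}\label{rich}
Consider problem {\rm(\ref{problem})} for $N\ge2$ Brownian companies, and suppose that $\alpha R\ge q$.
\begin{itemize}
\item[\rm(i)] If $0<x_i<x_j$, then $\partial_iV(x)\ge\partial_jV(x)$. The inequality is strict if $\alpha R>q$.
\item[\rm(ii)] The strategy $\pi^*$ is optimal. If $\alpha R>q$, every optimal strategy takes dividends only from a richest company.
\item[\rm(iii)] The strategy $\pi^*$ pays whenever
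$$\max_iU^i_t>b^*\qquad\text{or}\qquad|U_t|>b^*+\frac1{\Phi_1}\log\frac R{\Phi_1}.$$
Neither level depends on $N$. If $\alpha R>q$, it pays nothing while $U_t$ is sufficiently close to the origin.
\item[\rm(iv)] Suppose also that $\alpha<\mu+q/R$. Then there is a continuous symmetric function $b:\mathbb R_+^{N-1}\to[0,b^*]$, with $b(0)=b^*$, such that $\pi^*$ pays exactly when the largest surplus exceeds $b(z)$, where $z$ is the vector of the other surpluses.
\end{itemize}
\end{theorem}

\begin{theorem}\label{poor}
Consider problem {\rm(\ref{problem})} for $N\ge2$ Brownian companies, and suppose that $\alpha R<q$. Every optimal strategy pays at total rate $\alpha$ until the last ruin. While exactly two companies are solvent, it takes the whole dividend from the poorer one. For $N=2$, it is optimal to let the poorest solvent company pay at rate $\alpha$ at all times.
\end{theorem}

\begin{corollary}\label{iff}
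Suppose that at least two of the $N$ Brownian companies are initially solvent. There is an optimal strategy that takes dividends only from a richest company if and only if $2\mu\alpha\ge q\sigma^2$.
\end{corollary}

\begin{corollary}\label{alloc}
Suppose that a given initial capital is to be divided among $N$ Brownian companies. Equal shares are optimal if $2\mu\alpha\ge q\sigma^2$. Giving everything to one company is optimal if $2\mu\alpha\le q\sigma^2$.
\end{corollary}

\noindent{\bf Proof of Theorem \ref{rich}}. (i) Take $(i,j)=(1,2)$. For $t>0$ define
$$D_t(x)=V(x+te_1-te_2)-V(x)\quad\text{on}\quad\Omega_t=\{x\in\mathbb R_+^N:x_2-x_1\ge t\}.$$
If $x_1>0$ and $x_2-x_1>t$, the two arguments of $V$ lie in the same face. Subtract the corresponding equations (\ref{hjb}). Since $H$ is Lipschitz, within that face we get
\begin{equation}\label{linear}
\tfrac12\sigma^2\Delta D_t+c_t\cdot\nabla D_t-qD_t=0,
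\end{equation}
where $c_t$ is a Borel vector field bounded uniformly in $t$.

The function $D_t$ is continuous and tends to $0$ at infinity. It vanishes where $x_2-x_1=t$, by symmetry of $V$. It is nonnegative where $x_1=0$, by (\ref{splitting}). At any other point of $\Omega_t$, (\ref{linear}) rules out a negative minimum. Hence
\begin{equation}\label{schur}
V(x+te_1-te_2)\ge V(x),\qquad0\le t\le x_2-x_1 .
\end{equation}
Letting $t\downarrow0$ gives $\partial_1V\ge\partial_2V$ when $0<x_1<x_2$.

Now let $\alpha R>q$. Fix a face on which $x_1,x_2>0$, and let $O$ be its convex open subset where $x_1<x_2$. The functions $D_t/t$ are nonnegative solutions of (\ref{linear}). On each compact subset of $O$, for small $t$, they satisfy Harnack's inequality with a constant independent of $t$ (Gilbarg and Trudinger, 2001, Theorem 8.20). Their limit $\partial_1V-\partial_2V$ is therefore either positive throughout $O$ or zero throughout $O$.

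In the second case $V(x)=V(M_{12}x)$ on $O$. Sending the other coordinates to zero gives $V(x_1e_1+x_2e_2)=v(x_1+x_2)$ for $0<x_1<x_2$. Comparing (\ref{hjb}) for two companies with (\ref{hjb}) for one, we find that $\frac12\sigma^2v''+\mu v'=0$ on $(0,\infty)$. But on $(0,b^*)$ this expression equals $qv>0$. So the inequality is strict.

(ii) By (i) and symmetry, $i^*(x)$ attains the minimum $p(x)$. Hence $\pi^*$ is optimal by Lemma \ref{verif}. If $\alpha R>q$, then $\partial_iV>p$ for every solvent company that is not a richest one. By (\ref{regret}), an optimal strategy takes nothing from such a company.

(iii) If $\max_ix_i>b^*$, Lemma \ref{marginal} and (\ref{vhigh}) give $p(x)<1$. Next, (\ref{ratio}) implies that
\begin{equation}\label{grad}
\partial_iV(x)\le R\Big(\frac\alpha q-V(x)\Big),\qquad i\in I(x).
\end{equation}
For $|x|\ge b^*$, (\ref{sandwich}) and (\ref{vhigh}) bound the right-hand side by $(R/\Phi_1)e^{-\Phi_1(|x|-b^*)}$. This gives the second sufficient condition for payment.

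By Theorem \ref{split}, $V$ is subharmonic in each variable, so ${\cal A}_jV(x)\ge0$ for all $j\in I(x)$. Together with (\ref{hjb}), this yields
\begin{equation}\label{upper}
{\cal A}_iV(x)\le\sum_{j\in I(x)}{\cal A}_jV(x)\le qV(x),\qquad i\in I(x).
\end{equation}
In particular $\partial_i^2V\le2\alpha/\sigma^2$, because $\partial_iV\ge0$ and $qV\le\alpha$. For $t>0$ it follows that
$$\partial_iV(x)\ge\frac{V(x+te_i)-V(x)}t-\frac{\alpha t}{\sigma^2}.$$
As $x\to0$, the right-hand side tends to $v(t)/t-\alpha t/\sigma^2$. If $\alpha R>q$, then $v'(0+)>1$, and this limit exceeds $1$ for small $t$. Hence $p>1$ near the origin.

(iv) Fix $z\in\mathbb R_+^{N-1}$, and suppose that $\partial_1V(y,z)=1$ for some $y>0$. Then (\ref{grad}) gives $qV(y,z)\le\alpha-q/R$. By (\ref{upper}),
$$\tfrac12\sigma^2\partial_1^2V(y,z)={\cal A}_1V(y,z)-\mu\le\alpha-\frac qR-\mu<0 .$$
Thus $y\mapsto\partial_1V(y,z)-1$ has a negative derivative at each of its zeros, and so has at most one zero. It is negative for $y>b^*$ by Lemma \ref{marginal}. Let $b(z)$ be its zero, or $0$ if there is none. Then $b(z)\le b^*$, and $\partial_1V(y,z)<1$ exactly when $y>b(z)$.

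Moreover, $b(z)$ is the unique maximizer of $V(y,z)-y$ over $y\in[0,b^*]$. Since $V$ is continuous and symmetric, so is $b$. Since $V(y,0)=v(y)$, we have $b(0)=b^*$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{poor}}. Lemma \ref{marginal}, (\ref{order}) and (\ref{vlow}) show that $\partial_iV<1$ for every solvent company. By (\ref{regret}), every optimal strategy has $l_t=\alpha$ before $T$.

Now restrict $V$ to two companies, and define $D_t$ as in the preceding proof. Theorem \ref{merge} gives $D_t\le0$ where $x_1=0$. The same maximum principle, with signs reversed, gives $D_t\le0$ on $\Omega_t$. By Harnack's inequality, $\partial_2V-\partial_1V$ is either positive or identically zero on $\{0<x_1<x_2\}$. The second alternative would give $V(x_1,x_2)=v(x_1+x_2)$, contrary to Theorem \ref{merge}. Hence
\begin{equation}\label{reverse}
\partial_1V(x_1,x_2)<\partial_2V(x_1,x_2)<1,\qquad0<x_1<x_2 .
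\end{equation}
The remaining assertions follow from Lemma \ref{verif}. \hfill$\Box$

\medskip
\noindent{\bf Proof of the corollaries}. Sufficiency in Corollary \ref{iff} is Theorem \ref{rich}(ii). For necessity, let $\alpha R<q$ and let $\pi$ be optimal. By Girsanov's theorem there is an equivalent measure on ${\cal F}_1$ under which the processes $X^i_t-\int_0^tl^i_s\,ds$, $0\le t\le1$, are independent Brownian motions. So, with positive probability, there is an interval of time during which exactly two companies are solvent and their surpluses differ. By Theorem \ref{poor}, the poorer one then pays.

Equal shares can be reached from any allocation by finitely many transfers of the form (\ref{schur}). This proves the first assertion of Corollary \ref{alloc}. The second is Theorem \ref{merge}. \hfill$\Box$

\begin{remark}\rm
For one company, the form of the optimal strategy does not depend on the L\'evy measure, and neither do Theorems \ref{split} and \ref{merge}. The ordering (\ref{reverse}), by which bringing two surpluses closer lowers the value, does depend on it.

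Let $X_t+t$ be a Poisson process with rate $2$. Then $\tau(y)-y$ takes values in $\{0,1,2,\dots,\infty\}$, with
$$P(\tau(y)=y)=e^{-2y},\qquad P(\tau(y)=y+1)=2ye^{-2(y+1)}.$$
For $N=2$, put $G(x)=Ee^{-qT_0}$, where $T_0$ is the last ruin time without dividends. For fixed $q$ we have $(q/\alpha)V(x)\to1-G(x)$ as $\alpha\downarrow0$. Indeed, $1-G(x)$ is an upper bound. If the total rate is always $\alpha$, company $i$ survives at least until $x_i+X^i_t-\alpha t$ reaches $0$, and this time increases to its ruin time without dividends.

Let $x^\delta=(10+\delta/q,\,11-\delta/q)$ with $\delta\ge0$, and let $a=20e^{-2}>1$. We have $T_0\ge12-\delta/q$ unless there is no gain before ruin, or the only gain goes to the first company. These two events give
$$\lim_{q\to\infty}e^{11q+42}G(x^\delta)=e^\delta+ae^{-\delta}.$$
The limit is strictly smaller at $\delta=\frac12\log a$ than at $\delta=0$. Taking this $\delta$, then $q$ large, and then $\alpha$ small, we obtain $\alpha R<q$ and $V(x^\delta)>V(x^0)$.
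\end{remark}

\begin{remark}\rm
Three questions are left open. The first is whether the richest company should always be the payer when $\alpha R\ge q$ and $X$ has jumps. The boundary inequality (\ref{splitting}) holds in that generality, but a jump can carry one company past another, so our proof of (\ref{schur}) does not apply. The second is whether Theorem \ref{rich}(iv) remains true for $\alpha\ge\mu+q/R$. The third is which Brownian company should pay when $\alpha R<q$ and three or more are solvent.
\end{remark}

\section*{\normalsize References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Albrecher, H., Azcue, P. and Muler, N. (2017). Optimal dividend strategies for two collaborating insurance companies. {\it Advances in Applied Probability} 49, 515--548.
\item Asmussen, S. and Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. {\it Insurance: Mathematics and Economics} 20, 1--15.
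\item Avanzi, B., Gerber, H. U. and Shiu, E. S. W. (2007). Optimal dividends in the dual model. {\it Insurance: Mathematics and Economics} 41, 111--123.
\item Barles, G. and Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. {\it Asymptotic Analysis} 4, 271--283.
\item Bayraktar, E., Kyprianou, A. E. and Yamazaki, K. (2013). On optimal dividends in the dual model. {\it ASTIN Bulletin} 43, 359--372.
\item Bertoin, J. (1996). {\it L\'evy Processes}. Cambridge University Press.
\item Boonen, T. J., Dela Vega, E. J. C. and Zou, B. (2025). Optimal dividend, reinsurance, and capital injection strategies for an insurer with two collaborating business lines. arXiv:2508.08130.
\item Gerber, H. U. and Shiu, E. S. W. (2006). On the merger of two companies. {\it North American Actuarial Journal} 10(3), 60--67.
\item Gilbarg, D. and Trudinger, N. S. (2001). {\it Elliptic Partial Differential Equations of Second Order}. Springer.
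\item Grandits, P. and Klein, M. (2021). Ruin probability in a two-dimensional model with correlated Brownian motions. {\it Scandinavian Actuarial Journal}; arXiv:2004.13601.
\item Gu, J.-W., Steffensen, M. and Zheng, H. (2018). Optimal dividend strategies of two collaborating businesses in the diffusion approximation model. {\it Mathematics of Operations Research} 43, 377--398.
\item Jeanblanc-Picqu\'e, M. and Shiryaev, A. N. (1995). Optimization of the flow of dividends. {\it Russian Mathematical Surveys} 50, 257--277.
\item McKean, H. P. and Shepp, L. A. (2006). The advantage of capitalism vs.\ socialism depends on the criterion. {\it Journal of Mathematical Sciences} 139, 6589--6594.
\item Ng, A. C. Y. (2009). On a dual model with a dividend threshold. {\it Insurance: Mathematics and Economics} 44, 315--324.
\item Tang, W. and Tsai, L.-C. (2018). Optimal surviving strategy for drifted Brownian motions with absorption. {\it Annals of Probability} 46, 1597--1650.
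\item Veretennikov, A. Yu. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. {\it Mathematics of the USSR-Sbornik} 39, 387--403.
\item Weiss, G. and Pinedo, M. (1980). Scheduling tasks with exponential service times on non-identical processors to minimize various cost functions. {\it Journal of Applied Probability} 17, 187--202.
\item Yin, C., Wen, Y. and Zhao, Y. (2014). On the optimal dividend problem for a spectrally positive L\'evy process. {\it ASTIN Bulletin} 44, 635--651.
\end{list}

\end{document}
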